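# Linear Convergence without Lipschitz Continuity: An Ellipsoidal Contraction-Type Method for Operators with Moving Singular Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the rate of a contraction-type method in a Hilbert space depends on the failure of Lipschitz continuity. An operator has *Lipschitz rank* $(d,L)$ if, around each point, it is $L$-Lipschitz up to a subspace of dimension $d$. The subspace is unknown and may change from point to point, so the operator need not become Lipschitz after any fixed finite-dimensional subspace is removed. For such operators we give a deterministic method that solves monotone inclusions to gap $\varepsilon$ with $O(\sqrt d\,LR^2/\varepsilon+d\log(1/\varepsilon))$ evaluations. For strongly monotone variational inequalities with condition number $\kappa$, it converges linearly and needs $O((\kappa\sqrt d+d)\log(1/\varepsilon))$ evaluations. The proof uses strong monotonicity only relative to the solution. Under that hypothesis we show that no deterministic method improves the factor $\kappa\sqrt d$. For convex minimization the factor becomes $\sqrt{\kappa d}$, up to a logarithm.

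**Keywords:** Hilbert space; monotone inclusion; non-Lipschitz operator; contraction method; linear convergence; oracle complexity

**Mathematics Subject Classification:** 47J25; 65K15; 90C25; 90C60

## 1 Introduction

Let $H$ be a real Hilbert space, let $A:H\rightrightarrows H$ be maximal monotone and let $B:H\to H$ be monotone. The monotone variational inclusion problem is
$$\text{find } u^*\in H \text{ with } 0\in Au^*+Bu^*. \tag{1.1}$$
When $A$ is the normal cone $N_K$ of a closed convex set $K$, this is a variational inequality. With $J_{\lambda A}=(I+\lambda A)^{-1}$, Tseng's method [2] and the projection and contraction methods [1, 3] compute
$$v_k=J_{\lambda_kA}(u_k-\lambda_kBu_k),\qquad \phi_k=u_k-v_k-\lambda_k(Bu_k-Bv_k).$$
They then move $u_k$ towards the half-space $\{z:\langle\phi_k,v_k-z\rangle\ge0\}$, which contains all solutions. If $B$ is $L$-Lipschitz, extragradient methods reach gap $\varepsilon$ on a ball of radius $R$ in $O(LR^2/\varepsilon)$ steps [5]. Under $\beta$-strong monotonicity they converge linearly, with $O(\kappa)$ steps for each halving of the error, where $\kappa=L/\beta$.

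Babu, Irfan, Yao and Zhao [1] combine this iteration with inertia and an Armijo search. Their aim is a linear rate when $B$ is only continuous. Their proof uses a positive lower bound on the accepted steps, which continuity does not provide. For $A=0$ and $Bu=\operatorname{sgn}(u)|u|^{1/2}$ on $\mathbb R$, their test at $u\ne0$ forces $\lambda<|u|^{1/2}$. Moreover, without further hypotheses, order $n\log(1/\varepsilon)$ evaluations are needed already in $\mathbb R^n$ [4]. This leaves the following question.

*How far from Lipschitz can an operator on a Hilbert space be while a linear rate survives, and what is that rate?*

Several partial answers are known. Local Lipschitz continuity gives a linear rate in finite dimension [6]. Cutting-plane methods converge linearly without smoothness, at a cost proportional to the ambient dimension [4, 7, 8]. The methods of [9, 10] combine cutting-plane bounds with dimension-free bounds, and Gladin [11] adapts to the dimension of a single subspace found during the run.

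For optimization problems with an explicitly given block of $d$ variables, nested schemes cost $d\sqrt\kappa$ up to logarithms [12]. Fomin and Gasnikov [13] reduce this product to $\sqrt{d\kappa}$ for saddle-point problems. For nonsmooth minimization with hidden structure, Davis and Jiang [14] obtain a local nearly linear rate. Zhang and Sra [15] obtain a linear rate for piecewise smooth functions, at a cost proportional to the number of pieces times $\kappa$.

We assume that every point $x$ has a subspace $V_x$ of dimension at most $d$ with
$$\operatorname{dist}(Bu,V_x)\le L\|u-x\|\quad\text{for all }u. \tag{1.2}$$
This covers Lipschitz operators ($d=1$), all operators on $\mathbb R^d$, operators with $d$ Lipschitz pieces, and arbitrary bounded mixtures of $d$ Lipschitz operators. The method sees only the values of $B$. The table gives the number of evaluations for each halving of the error.

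| Hypothesis | Upper bound | Lower bound |
|---|---|---|
| (1.2) at every point | $\kappa\sqrt d+d$ | Theorem 5.2, [4] |
| (1.2) at the solution only | $\kappa^2+d$ | Theorem 5.2, [4] |
| Lipschitz monotone plus a subgradient, (1.2) at the solution only | $\kappa+d$ | [4, 16] |
| Convex minimization, (1.2) at every point | $\sqrt{\kappa d}\,\log(2+\kappa/d)+d$ | Example 5.4, [4] |

The first row is the main result. The first two rows need strong monotonicity only relative to the solution, and their lower bounds are proved in that class.

The method keeps all the half-spaces and places an ellipsoid inside them. It is a proximal form of the inscribed ellipsoid method [7], and its subproblem is of the kind used in Gaussian margin machines [17]. The idea that a Gaussian weight makes successive centres move slowly comes from [18]. Our main step turns this slow motion, by a chaining argument over the subspaces $V_x$, into a bound on the determinant of the ellipsoid.

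Section 2 contains the geometric lemmas. Section 3 presents the method and its rate for (1.1). Section 4 proves linear convergence. Section 5 gives examples and lower bounds. All constants hidden in $O(\cdot)$ are absolute.

## 2 Preliminaries

Throughout, $K\subseteq H$ is nonempty, closed and convex, $d\ge1$ and $L>0$.

**Definition 2.1.** An operator $B:K\to H$ has *rank $(d,L)$ at* $x\in K$ if some subspace $V_x$ with $\dim V_x\le d$ satisfies (1.2) for all $u\in K$. It has *Lipschitz rank* $(d,L)$ if this holds at every $x\in K$.

A *shape* is a self-adjoint positive definite operator $\Sigma$ such that $\Sigma-I$ has finite rank. We write
$$\|a\|_\Sigma=\langle a,\Sigma a\rangle^{1/2},\qquad h(\Sigma)=\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ge0 .$$
Traces and determinants are computed on a finite-dimensional subspace outside which the shapes involved equal $I$. For finite-rank $Q,Q'\succeq0$ and a shape $\Sigma\preceq I$ we have:

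- (I) $\det(I+\Sigma^{1/2}Q\Sigma^{1/2})=\det(I+Q^{1/2}\Sigma Q^{1/2})\le\det(I+Q)$.
- (II) $\det(I+Q+Q')\le\det(I+Q)\det(I+Q')$. This is (I) with $\Sigma=(I+Q')^{-1}$.

A *cut* with normal $a$ is a function $\ell(z)=\text{const}-\langle a,z\rangle$. Let $D$ be a nonempty closed convex subset of the ball with centre $c$ and radius $R$. Let $T\ge1$ and $\tau=R/\sqrt T$. For a finite family $\mathcal C$ of cuts, the *centring problem* is
$$\Psi=\min\Big\{\frac{\|z-c\|^2}{\tau^2}+h(\Sigma):\ z\in D,\ \ \tau\|a\|_\Sigma\le\ell(z)\ \text{ for all }\ell\in\mathcal C\Big\}. \tag{2.1}$$
The constraints say that every cut is nonnegative on the ellipsoid $\{z+\tau\Sigma^{1/2}y:\|y\|\le1\}$.

The problem is feasible if all cuts are positive at some point of $D$. In that case the minimum is attained. Indeed, we may compress $\Sigma$ to the span of the normals and extend it by $I$. This preserves the constraints and, by Jensen's inequality, does not increase $h$. Existence then follows from the weak compactness of $D$. Every minimizer has $\Sigma\preceq I$, since eigenvalues above $1$ could be lowered to $1$.

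**Lemma 2.2.** *Let $(z,\Sigma)$ solve (2.1), and let $(z',\Sigma')$ be feasible with objective value $\Psi'$.*

*(a) We have $\|z'-z\|^2\le2\tau^2(\Psi'-\Psi)$.*

*(b) If $\tau\|g\|_{\Sigma'}\le\langle g,z-z'\rangle$ for some $g\neq0$, then $\Psi'\ge\Psi+1/9$.*

*Proof.* Rescale so that $\tau=1$. Put $\delta=z'-z$, $\bar z=(z+z')/2$ and $S=(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2}$. Define
$$\Sigma_1=\tfrac14\Sigma^{1/2}(I+S)^2\Sigma^{1/2},\qquad \Sigma_2=\Sigma^{1/2}S\Sigma^{1/2}+\tfrac14\,\delta\otimes\delta .$$
Let $\ell\in\mathcal C$ have normal $a$, and put $b=\Sigma^{1/2}a$. Then $\|b\|\le\ell(z)$ and $\|Sb\|\le\ell(z')$. Hence $\|a\|_{\Sigma_1}\le\ell(\bar z)$, and
$$\|a\|_{\Sigma_2}^2=\langle b,Sb\rangle+\tfrac14\langle a,\delta\rangle^2\le\ell(z)\ell(z')+\tfrac14(\ell(z)-\ell(z'))^2=\ell(\bar z)^2 .$$
So $(\bar z,\Sigma_1)$ and $(\bar z,\Sigma_2)$ are feasible, and their values are at least $\Psi$.

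Both $S$ and $\frac14(I+S)^2$ are dominated by $\frac12(I+S^2)$, which bounds the traces. Also $\|\bar z-c\|^2=\frac12\|z-c\|^2+\frac12\|z'-c\|^2-\frac14\|\delta\|^2$. Comparing the two values with $\frac12(\Psi+\Psi')$ gives
$$\tfrac12(\Psi'-\Psi)\ge\tfrac14\|\delta\|^2+\log\det\big((I+S)^2(4S)^{-1}\big), \tag{2.2}$$
$$\tfrac12(\Psi'-\Psi)\ge\log(1+q/4),\qquad q=\langle\delta,(\Sigma^{1/2}S\Sigma^{1/2})^{-1}\delta\rangle. \tag{2.3}$$
Since $(1+s)^2\ge4s$, inequality (2.2) proves (a).

If $S$ has an eigenvalue at most $1/4$, then (2.2) gives $\Psi'-\Psi\ge2\log(25/16)$. Otherwise $S\preceq4S^2$. With $b=\Sigma^{1/2}g\ne0$ we then get
$$\|Sb\|^2\le\langle g,\delta\rangle^2\le q\langle b,Sb\rangle\le4q\|Sb\|^2 .$$
Thus $q\ge1/4$, and (2.3) gives $\Psi'-\Psi\ge2\log(17/16)>1/9$. ∎

**Definition 2.3.** Let $V$ be a finite-dimensional subspace and $(g_k)$ a finite family of vectors. We write $E_V(g_k)$ for the infimum of $\log\det(I+Q)$ over all finite-rank $Q\succeq0$ for which every $g_k$ has a decomposition
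$$g_k=v_k+f_k,\qquad v_k\in V,\qquad\|f_k\|_{(I+Q)^{-1}}\le1 .$$

By (II), $E_V$ is subadditive under unions of families. It does not increase when the vectors are multiplied by factors in $[0,1]$. It vanishes if $\operatorname{dist}(g_k,V)\le1$ for all $k$.

**Lemma 2.4.** *Let $\dim V\le d$, $0<\eta\le1$ and $z\in D$, and let $\Sigma'\preceq I$ be a shape. Suppose that the cuts $\ell_k\in\mathcal C$, with normals $a_k$, satisfy $\ell_k(z)\ge\eta\tau\|a_k\|_{\Sigma'}+\omega_k$ for some $\omega_k>0$. Then*
$$\Psi\le T+h(\Sigma')+2d\log(1/\eta)+E_V(\tau a_k/\omega_k).$$

*Proof.* Take $Q$ and $\tau a_k/\omega_k=v_k+f_k$ as in Definition 2.3. Put $\Sigma_0=(\Sigma'^{-1}+Q)^{-1}$, so that $\Sigma_0\preceq\Sigma'$ and $\Sigma_0\preceq(I+Q)^{-1}$. Let $P$ be the orthogonal projector onto $\Sigma_0^{1/2}V$, and put $\Sigma=\Sigma_0^{1/2}(\eta^2P+I-P)\Sigma_0^{1/2}$. Since $(I-P)\Sigma_0^{1/2}v_k=0$,
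$$\tau\|a_k\|_\Sigma\le\eta\tau\|a_k\|_{\Sigma_0}+\omega_k\|f_k\|_{\Sigma_0}\le\ell_k(z).$$
So $(z,\Sigma)$ is feasible. From $\Sigma\preceq\Sigma'$ and (I),
$$h(\Sigma)-h(\Sigma')\le\log\det\Sigma'-\log\det\Sigma\le\log\det(I+Q)+2d\log(1/\eta).$$
Finally, $\|z-c\|^2/\tau^2\le T$. Taking the infimum over $Q$ proves the claim. ∎

The next lemma handles the motion of the subspaces $V_x$.

**Lemma 2.5.** *Let $B$ have Lipschitz rank $(d,L)$, and let finitely many points $z_k\in K$ lie within distance $r$ of $x\in K$. Suppose that $\|z_k-z_l\|^2\le|t_k-t_l|$, where the numbers $t_k$ lie in an interval of length $\Lambda$. Then, for every $\lambda>0$,*
$$E_{V_x}(\lambda Bz_k)\le50\,d\,\lambda^2L^2(r^2+\Lambda).$$

*Proof.* Put $s_p=2^{p-1}/(\lambda L)$, and let $n\ge0$ be the first index with $s_n\ge r$. For $p<n$, split the interval into pieces of length at most $s_p^2$. Choose one point $z_k$ from each piece that contains some $t_k$. This gives an $s_p$-net $X_p$ of the points, with
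$$|X_p|\le1+\Lambda/s_p^2\le(r^2+\Lambda)/s_p^2 .$$
Put $X_n=\{x\}$.

Write $g_k=\lambda Bz_k$. For each $p\le n$ choose $y\in X_p$ with $\|z_k-y\|\le s_p$, and let $g_k^p$ be the projection of $g_k$ onto $V_y$. By (1.2), $\|g_k-g_k^p\|\le2^{p-1}$. We have $g_k^n\in V_x$ and
$$g_k-g_k^n=(g_k-g_k^0)+\sum_{p<n}(g_k^p-g_k^{p+1}). \tag{2.4}$$
The $p$-th summand has norm at most $3\cdot2^{p-1}$. It lies in $W_p=\sum_{y\in X_p\cup X_{p+1}}V_y$, and $\dim W_p\le2d(r^2+\Lambda)/s_p^2$.

Let $Q=\sum_{p<n}36\cdot16^pP_{W_p}$. The $(I+Q)^{-1}$-norm of (2.4) is at most $\frac12+\sum_p2^{-p-2}\le1$. By (II),
$$\log\det(I+Q)\le8d\lambda^2L^2(r^2+\Lambda)\sum_{p\ge0}4^{-p}\log(37\cdot16^p).$$
The series is less than $6.1$. ∎

**Lemma 2.6.** *Let $f:H\to\mathbb R$ be convex, and let $Gu\in\partial f(u)$ for all $u\in H$. Put $\Delta(x,y)=f(x)-f(y)-\langle Gy,x-y\rangle$. If $G$ has rank $(d,L)$ at $x$, then*
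$$\operatorname{dist}(Gy,V_x)^2\le4L\,\Delta(x,y)\quad\text{for all }y\in H.$$

*Proof.* For $e\perp V_x$,
$$f(x)-\Delta(x,y)+\langle Gy,e\rangle\le f(x+e)\le f(x)+\langle G(x+e),e\rangle\le f(x)+L\|e\|^2 .$$
Take $e=P_{V_x^\perp}Gy/(2L)$. ∎

## 3 Convergence Rate

**Assumption 3.1.**

- (A1) The operator $B:K\to H$ is bounded on bounded sets.
- (A2) The operator $B$ has Lipschitz rank $(d,L)$.

**Algorithm 3.2** (ellipsoidal contraction-type method).

**Initialization.** Choose $\varepsilon>0$, $T\ge1$, and a nonempty closed convex set $D\subseteq K$ within distance $R$ of a point $c$. Put $\tau=R/\sqrt T$. Let $\mathcal C$ be a finite family of inherited cuts, which is empty in this section. Set $k=1$.

**Step 1.** Solve (2.1). Call the solution $(z_k,\Sigma_k)$ and its value $\Psi_k$.

**Step 2.** Put $a_k=Bz_k/\varepsilon$ and $\ell_k(z)=\langle a_k,z_k-z\rangle$.

**Step 3.** If $\max_{z\in D}\min_{i\le k}\ell_i(z)<1$, choose convex weights $\theta_i$ with $\max_{z\in D}\sum_{i\le k}\theta_i\ell_i(z)<1$. Return $\bar z=\sum_i\theta_iz_i$ and stop.

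**Step 4.** Add $\ell_k$ to $\mathcal C$, increase $k$ by one, and go to Step 1.

**Remark 3.3.**

(a) The weights in Step 3 exist by the minimax theorem. They form an accuracy certificate in the sense of [8].

(b) At any time, some point $\hat z\in D$ satisfies $\ell_i(\hat z)\ge1$ for all cuts added in Step 4. We call it a *witness*. In particular, the added normals are nonzero.

(c) In the variables $(z,\Sigma^{1/2})$, Step 1 is a convex program whose matrix variable has order at most the number of cuts. The bounds below count evaluations of $B$, and not the work of solving these programs.

**Proposition 3.4.** *We have $\Psi_{k+1}\ge\Psi_k+1/9$, and $\|z_l-z_k\|^2\le2\tau^2(\Psi_l-\Psi_k)$ for $l\ge k$.*

*Proof.* The pair $(z_l,\Sigma_l)$ is feasible for the $k$-th problem. Apply Lemma 2.2, with $g=a_k$ in part (b). ∎

**Theorem 3.5.** *Let Assumption 3.1 hold, let $c\in D$ and put $M=\sup_D\|B\|$. Suppose that $T\ge\max\{1,30\sqrt d\,LR^2/\varepsilon\}$. Then Algorithm 3.2 stops after at most*
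$$1+20T+33\,d\log(1+2MR/\varepsilon)$$
*evaluations of $B$, and $\sum_i\theta_i\langle Bz_i,z_i-z\rangle\le\varepsilon$ for all $z\in D$. If $B$ is monotone, then $\langle Bz,\bar z-z\rangle\le\varepsilon$ for all $z\in D$.*

*Proof.* Suppose that iteration $k$ is reached. Apply Lemma 2.4 at a witness, with
$$\Sigma'=I,\qquad\omega_i=\tfrac12,\qquad V=V_c,\qquad\eta=(1+2MR/\varepsilon)^{-1}.$$
By Proposition 3.4, Lemma 2.5 applies with $t_i=2\tau^2\Psi_i$ and $\lambda=2\tau/\varepsilon$. It gives
$$E_V(2\tau a_i)\le200\,d\,(L\tau^2/\varepsilon)^2(T+2\Psi_k)\le\tfrac29(T+2\Psi_k).$$
Therefore $\frac59\Psi_k\le\frac{11}9T+2d\log(1/\eta)$. Since $k-1\le9\Psi_k$, the bound on $k$ follows. The remaining claims follow from Step 3 and monotonicity. ∎

To treat a general maximal monotone $A$, we use the separator of Eckstein and Svaiter [19]. Put $\lambda=1/L$. For $w=(u,q)\in H\times H$, define
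$$v=J_{\lambda A}(u-q),\qquad y=(u-q-v)/\lambda\in Av,\qquad\phi(w)=\big(\lambda(Bu+y),\,u-v\big).$$

**Corollary 3.6.** *Let $A$ be maximal monotone, and let $B$ be monotone and satisfy Assumption 3.1 on $H$. Let $D\subset H\times H$ be a closed ball of radius $R$, and put $M=L\sup_D\|\phi\|$. Apply Algorithm 3.2 to $\phi$ with tolerance $\lambda\varepsilon$ and $T=1+120\sqrt{d+1}\,LR^2/\varepsilon$. It stops after*
$$O\big(\sqrt d\,LR^2/\varepsilon+d\log(2+MR/\varepsilon)\big)$$
*evaluations of $B$ and $J_{\lambda A}$, and for all $(u,\lambda p)\in D$,*
$$\sum_i\theta_i\big(L\|u_i-v_i\|^2+\langle Bu_i-p,u_i-u\rangle+\langle y_i+p,v_i-u\rangle\big)\le\varepsilon. \tag{3.1}$$
*If $A$ is $\beta$-strongly monotone and $D$ contains $(u^*,\lambda Bu^*)$ for a solution $u^*$ of (1.1), then $\beta\|\sum_i\theta_iv_i-u^*\|^2\le\varepsilon$.*

*Proof.* Write $\phi(w)=(\lambda Bu,0)+(\lambda y,\lambda y+q)$. The second term is $3$-Lipschitz, because $\lambda y=(I-J_{\lambda A})(u-q)$ and $I-J_{\lambda A}$ is nonexpansive. Hence $\phi$ has Lipschitz rank $(d+1,4)$, and Theorem 3.5 applies.

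Substituting $q_i=u_i-v_i-\lambda y_i$ shows that the $i$-th bracket in (3.1) equals $L\langle\phi(w_i),w_i-(u,\lambda p)\rangle$. For the last claim, take $(u,p)=(u^*,Bu^*)$ and use monotonicity and Jensen's inequality. ∎

## 4 Strong Convergence

**Assumption 4.1.**

- (B1) There are $u^*\in K$ and $\beta>0$ such that $\langle Bu,u-u^*\rangle\ge\beta\|u-u^*\|^2$ for all $u\in K$.
- (B2) We are given $c_0\in K$ and $R_0>0$ with $\|c_0-u^*\|\le R_0$. On $D_0=\{u\in K:\|u-c_0\|\le R_0\}$ we have $\|Bu\|\le M$.

Condition (B1) holds if $B$ is $\beta$-strongly monotone and $0\in N_Ku^*+Bu^*$. We write $\kappa=L/\beta$.

Restarting Algorithm 3.2 would pay the logarithmic term of Theorem 3.5 at every restart, and this would not give a linear rate. We therefore keep the old cuts, after relaxing them.

**Algorithm 4.2.**

**Initialization.** Choose $T\ge1$. Put $R_j=2^{-j}R_0$ and $\tau_j=R_j/\sqrt T$, and let $\mathcal C_0=\emptyset$. For $j=0,1,\dots$, perform the following two steps, which form *stage $j$*.

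**Step 1.** Run Algorithm 3.2 with $(D_j,c_j,R_j,T)$, inherited cuts $\mathcal C_j$ and tolerance $\varepsilon_j=\beta R_j^2/4$. Call its output $c_{j+1}$.

**Step 2.** Let $\mathcal C_{j+1}$ consist of $\mathcal C_j$ and the functions $\ell_k+2$, for all cuts $\ell_k$ added during this run. Put
$$D_{j+1}=\{z\in D_j:\ \|z-c_{j+1}\|\le R_{j+1},\ \ \ell(z)\ge0\text{ for all }\ell\in\mathcal C_{j+1}\}.$$

From now on, $k$ indexes the cuts of all stages, and $w_k=2+\ell_k(u^*)$.

**Lemma 4.3.** *Run Algorithm 4.2 with any rule for choosing the normals $a_k$ and the points $c_{j+1}$. Suppose that there is a subspace $V$ with $\dim V\le d$ such that the following hold in every stage $j$.*

*(i) We have $\|c_j-u^*\|\le R_j$. Each cut of the stage satisfies $w_k\ge1$ and $\|a_k\|\le8M/(\beta R_j^2)$.*

*(ii) Whenever a centre is computed, the cuts added so far in the stage satisfy*
$$\sum_{i\ge0}E_V\big(6\cdot2^{-i}\tau_ja_k/w_k\big)\le T+\mathcal I/2,$$
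*where $\mathcal I$ is the increase of $\Psi$ since the stage began.*

*Then stages $0,\dots,J$ together take*
$$O\big((T+d)(J+1)+d\log(2+M/(\beta R_0))\big) \tag{4.1}$$
*iterations.*

*Proof.* By (i), $u^*\in D_j$ for all $j$. Let $\hat z$ be a witness in stage $j$. For $z'\in D_j$ put
$$z=\tfrac23\hat z+\tfrac16z'+\tfrac16u^*\in D_j .$$
We claim that every cut in force, whether a new cut $\ell_k$ or an inherited cut $\ell_k+2$, has value at $z$ at least
$$\tfrac16(\ell_k(z')+2)+\tfrac16w_k. \tag{4.2}$$
For new cuts this follows from $\ell_k(\hat z)\ge1$. For inherited cuts it follows from $\hat z\in D_j$. Taking $z'=u^*$ shows that all the centring problems are feasible.

Stop the process at any centre of stage $J$. Let $\Psi_j^-$ and $\Psi_j^+$ be the first and last values of $\Psi$ in stage $j\le J$. Put
$$\mathcal S=\sum_{j\le J}(\Psi_j^+-\Psi_j^-),\qquad E_j=E_V\big(6\tau_ja_k/w_k:\ k\text{ added in a stage}\le j\big).$$
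By subadditivity, $\tau_{j+i}=2^{-i}\tau_j$ and (ii),
$$\sum_{j\le J}E_j\le(J+1)T+\mathcal S/2. \tag{4.3}$$

For $j<J$, let $(z',\Sigma')$ be the first centring solution of stage $j+1$. Then $\ell_k(z')+2\ge\frac12\tau_j\|a_k\|_{\Sigma'}$ and $h(\Sigma')\le\Psi_{j+1}^-$. By (4.2), Lemma 2.4 applies with $\eta=1/12$ and $\omega_k=w_k/6$. It gives
$$\Psi_j^+\le\Psi_{j+1}^-+T+5d+E_j. \tag{4.4}$$
For $j=J$, take $z'=u^*$, $\Sigma'=I$ and $\eta=(1+48M/(\beta R_J))^{-1}$. Then $\eta\tau_J\|a_k\|\le1/6\le w_k/6$, and Lemma 2.4 gives
$$\Psi_J^+\le T+2d\log(1/\eta)+E_J. \tag{4.5}$$

Add (4.4) over $j<J$ to (4.5), and use $\Psi_0^-\ge0$ and (4.3). We obtain
$$\mathcal S\le4(J+1)T+10dJ+4d\log\big(1+48\cdot2^JM/(\beta R_0)\big).$$
Proposition 3.4 does not depend on how the normals are chosen. So the number of iterations is at most $9\mathcal S+J+1$. ∎

**Theorem 4.4.** *Let Assumption 4.1 hold, together with one of the following conditions.*

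*(a) $B$ has Lipschitz rank $(d,L)$, and $T\ge200\kappa\sqrt d$.*

*(b) $B$ has rank $(d,L)$ at $u^*$, and $T\ge576\kappa^2$.*

*(c) $0\in N_Ku^*+Bu^*$ and $B=F+G$, where $F$ is monotone and $L$-Lipschitz, and $G$ is as in Lemma 2.6 with rank $(d,L)$ at $u^*$. Moreover, $T\ge400\kappa$.*

*Then Algorithm 4.2 satisfies $\|c_j-u^*\|\le2^{-j}R_0$, and it computes $c_{J+1}$ with the number (4.1) of evaluations of $B$. Consequently, the latest output $x_N$ after $N$ evaluations satisfies*
$$\|x_N-u^*\|\le(4R_0+2M/\beta)\,2^{-N/(C(T+d))}$$
*for an absolute constant $C$.*

*Proof.* By (B1), $w_k\ge2$. If $u^*\in D_j$, the stopping test and (B1) give
$$\beta\|c_{j+1}-u^*\|^2\le\sum_k\theta_k\langle Bz_k,z_k-u^*\rangle\le\varepsilon_j=\beta R_{j+1}^2 .$$
So condition (i) of Lemma 4.3 holds by induction. It remains to check (ii). Note that $L\tau_j^2/\varepsilon_j=4\kappa/T$, and that $\|z_k-u^*\|\le2R_j$ in stage $j$.

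(a) Take $V=V_{u^*}$. Apply Lemma 2.5 with $r=2R_j$, $\Lambda=2\tau_j^2\mathcal I$ and $\lambda=3\cdot2^{-i}\tau_j/\varepsilon_j$. Summing over $i$ bounds the left side of (ii) by
$$600\,d\,(4\kappa/T)^2(4T+2\mathcal I)\le T+\mathcal I/2 .$$

(b) Take $V=V_{u^*}$. Then $\operatorname{dist}(6\tau_ja_k/w_k,V)\le24\kappa/\sqrt T\le1$, so every term in (ii) vanishes.

(c) Let $V$ be spanned by $Fu^*$ and the subspace of $G$ at $u^*$. Its dimension is at most $d+1$. We have
$$\Delta(u^*,z_k)\le\langle Gz_k-Gu^*,z_k-u^*\rangle\le\langle Bz_k,z_k-u^*\rangle=\varepsilon_j(w_k-2).$$
Since $\sqrt{w-2}/w\le1/\sqrt8$, Lemma 2.6 gives
$$\operatorname{dist}\Big(\frac{6\tau_jGz_k}{\varepsilon_jw_k},V\Big)\le\sqrt{72\kappa/T}\le\tfrac12 .$$
It therefore suffices to make the contribution of $F$ at most $1/2$ in Definition 2.3. The operator $F$ has Lipschitz rank $(1,L)$. The computation in (a), with $d=1$ and $\lambda$ doubled, now proves (ii).

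Finally, if stage $J$ is in progress after $N$ evaluations, then (4.1) gives $N\le C(T+d)\big(J+1+\log_2(2+M/(\beta R_0))\big)$. This yields the last estimate. ∎

The same rate holds when the strong monotonicity comes from a set-valued subdifferential. The function $g$ below is treated as known and enters the centring problem.

**Corollary 4.5.** *Let $A=\partial g$, where $g$ is $\beta$-strongly convex, has domain $K$, and is Lipschitz on bounded subsets of $K$. Let $B$ be monotone and satisfy Assumption 3.1. Let $u^*$ solve (1.1), with $c_0$ and $R_0$ as in (B2). Then $u^*$ can be approximated to distance $\varepsilon<R_0$ with*
$$O\big((\kappa\sqrt d+d)\log(R_0/\varepsilon)\big)+N_0$$
*evaluations of $B$, where $N_0$ does not depend on $\varepsilon$.*

*Proof.* Put $\tilde g=g-\frac\beta2\|\cdot\|^2$. Let $\Gamma\ge\beta R_0$ be a Lipschitz constant of $\tilde g$ on $D_0$, and put $\gamma=(\tilde g-\tilde g(c_0))/\Gamma$. Define
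$$\hat K=\{(u,t):u\in D_0,\ \gamma(u)\le t\le R_0\},\qquad\hat B(u,t)=(Bu+\beta u,\Gamma).$$
The operator $\hat B$ has Lipschitz rank $(d+1,L+\beta)$.

Let $t^*=\gamma(u^*)$ and $\sigma=t-\gamma(u)\in[0,2R_0]$. Since $-Bu^*-\beta u^*\in\partial\tilde g(u^*)$,
$$\langle\hat B(u,t),(u-u^*,t-t^*)\rangle\ge\beta\|u-u^*\|^2+\Gamma\sigma\ge\beta\big(\|u-u^*\|^2+\sigma^2/2\big).$$
As $|t-t^*|\le\sigma+\|u-u^*\|$, condition (B1) holds for $\hat B$ with constant $\beta/4$. Apply Theorem 4.4(a), starting from $(c_0,0)$ with radius $2R_0$. ∎

For minimization problems the dependence on $\kappa$ can be accelerated. As in accelerated level methods [20], we evaluate $B$ between the centre and the best point found so far.

Let $f:H\to\mathbb R$ be convex with $Bu\in\partial f(u)$, and let $0<\alpha\le1/2$. Modify stage $j$ as follows.

- Put $\varepsilon_j=\beta R_j^2/8$, and start with $x=c_j$.
- In Step 2 of Algorithm 3.2, put $y=x+\alpha(z_k-x)$. While $f(y)\le f(x)-\alpha\varepsilon_j$, replace $x$ by $y$ and recompute $y$. Then put $a_k=By/\varepsilon_j$.
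- When the stage stops, return $c_{j+1}=x$.

**Theorem 4.6.** *Let $B$ have Lipschitz rank $(d,L)$ on $H$, and let (B2) hold. Suppose that $u^*\in K$, that $f(u)-f(u^*)\ge\beta\|u-u^*\|^2$ on $K$, and that $f(c_0)-f(u^*)\le\beta R_0^2$. Choose*
$$\alpha=\min\Big\{\frac12,\sqrt{\frac d\kappa}\,\log\Big(2+\frac\kappa d\Big)\Big\},\qquad T=2304\,\alpha\kappa+\frac{9d}\alpha\log^2\Big(1+\frac1\alpha\Big).$$
*Then $T=O\big(d+\sqrt{\kappa d}\,\log(2+\kappa/d)\big)$ and $f(c_j)-f(u^*)\le4^{-j}\beta R_0^2$. The point $c_{J+1}$ is computed with the number (4.1) of evaluations of $f$ and $B$.*

*Proof.* The estimate of $T$ follows by substitution. Suppose that $f(c_j)-f(u^*)\le8\varepsilon_j$. Then $x$ is replaced at most $8/\alpha=O(T)$ times in stage $j$. All the points $x$ and $y$ lie in $D_0$.

When a cut is formed, the identity $z_k-y=\frac{1-\alpha}\alpha(y-x)$ gives
$$\langle By,z_k-u^*\rangle=\frac{1-\alpha}\alpha\Delta(x,y)+\Delta(u^*,y)+\frac{f(y)-f(x)}\alpha+f(x)-f(u^*).$$
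Since the while loop has ended,
$$\varepsilon_jw_k\ge\varepsilon_j+\frac{\Delta(x,y)}{2\alpha}+\Delta(u^*,y)+f(x)-f(u^*). \tag{4.6}$$
In particular, $w_k\ge1$. When the stage stops, some $k$ has $w_k<3$. As $f(x)$ never increases, (4.6) gives $f(c_{j+1})-f(u^*)<2\varepsilon_j=\beta R_{j+1}^2$. By induction, this proves the error bound and condition (i) of Lemma 4.3.

For (ii), put $V=V_{u^*}$ and $g_k=6\tau_ja_k/w_k$. Lemma 2.6, inequality (4.6) and the arithmetic–geometric mean inequality give
$$\operatorname{dist}(g_k,V_x)\le6\tau_j\sqrt{\frac{2\alpha L}{\varepsilon_j}}\le\frac12,\qquad\operatorname{dist}(g_k,V)\le6\tau_j\sqrt{\frac L{\varepsilon_j}}\le\frac1{2\sqrt\alpha}.$$
Let $W$ be the sum of $V$ and the subspaces $V_x$ for all values of $x$ in the stage. Then $\dim W\le9d/\alpha$. With $Q=P_W/\alpha$ we have $\|P_{V^\perp}g_k\|^2_{(I+Q)^{-1}}\le\frac14+\frac14$.

Hence $E_V(2^{-i}g_k)\le(9d/\alpha)\log(1+1/\alpha)$ for every $i$. This quantity vanishes once $2^{i+1}\ge\alpha^{-1/2}$. So at most $\log(1+1/\alpha)$ terms in (ii) are nonzero, and their sum is at most $T$. ∎

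**Remark 4.7.** The bound $\|c_j-u^*\|\le R_j$ in Theorem 4.4 holds for every $T$. One may therefore run copies with $T=2^i$, $i\ge1$, give the $i$-th copy a share of the evaluations proportional to $i^{-2}$, and report the output with the smallest certified radius. This needs no knowledge of $L$ or $d$. It costs an extra factor $O(\log^2(2+T))$.

## 5 Examples and Lower Bounds

We use Kirszbraun's theorem: an $L$-Lipschitz map from a subset of $H$ into $H$ extends to an $L$-Lipschitz map on $H$.

**Example 5.1.**

(a) Let $F_1,\dots,F_d$ be $L$-Lipschitz, and let $\vartheta_i$ be arbitrary scalar functions with $\sum_i|\vartheta_i|\le1$. Then
$$Bu=\sum_{i=1}^d\vartheta_i(u)F_iu$$
has Lipschitz rank $(d,L)$, with $V_x=\operatorname{span}\{F_1x,\dots,F_dx\}$. This includes operators with $d$ Lipschitz pieces and subgradients of a maximum of $d$ smooth functions. After scaling, it includes subgradients of a Lipschitz convex penalty of $d$ smooth constraints.

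(b) Let $\dim H=\infty$ and $Bu=\big(1+\min\{1,(\|u\|-1)_+^{1/2}\}\big)u$. This operator is continuous and strongly monotone, and it has Lipschitz rank $(1,2)$. For every finite-dimensional $V$, the map $P_{V^\perp}B$ fails to be Lipschitz along each ray in $V^\perp$. Thus no fixed subspace captures its singular directions.

(c) The signal recovery operator $Bu=\|Cu-v\|^2C^\top(Cu-v)$ of [1] takes values in the row space of $C$. It has Lipschitz rank $(d,L)$ for every $L>0$, where $d$ is the number of measurements.

We now show that the factor $\sqrt d$ in Theorem 4.4(a) is necessary. The output of a method is counted as one of its queries.

**Theorem 5.2.** *Let $\dim H=\infty$, let $m,b\ge1$ be integers, and put $d=4m+3$ and $\kappa=800\,b\sqrt m$. For every deterministic method and every $N$, there are a continuous operator $B:H\to H$ of Lipschitz rank $(d,\kappa)$ and a point $u^*$ with $\|u^*\|\le2$ such that*
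$$\langle Bu,u-u^*\rangle\ge\|u-u^*\|^2,\qquad\|Bu\|\le\kappa\|u-u^*\|\qquad(u\in H), \tag{5.1}$$
*and the queries $u_1,\dots,u_N$ of the method satisfy*
$$\|u_t-u^*\|\ge8^{-1-2200\,t/(\kappa\sqrt d)} .$$

*Proof.* We may assume that the queries are distinct. Put $n=mb$, so that $n\ge\kappa\sqrt d/2200$. Divide time into phases $p=0,\dots,P$ of length $n$, where $Pn\ge N$. Divide each phase into $b$ blocks of length $m$.

At time $t$, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to all queries made up to and including time $t$. No queries are made after time $N$. Put
$$r_p=8^{-p},\qquad y_p=\frac{r_p}{\sqrt n}\sum_{t\text{ in phase }p}e_t,\qquad x_p=\sum_{q<p}y_q,\qquad u^*=\sum_{p\le P}y_p .$$
Then $\|y_p\|=r_p$ and $\|u^*-x_p\|\le\frac87r_p$. A query $u_t$ in phase $p$ is orthogonal to $y_{p+1}$, so
$$\|u_t-u^*\|\ge r_{p+1}\ge8^{-1-t/n}. \tag{5.2}$$
It remains to answer each query using only vectors already chosen, and to extend the answers to an operator.

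*A background operator.* Let $[s]$ denote the truncation of $s$ to $[0,1]$. Define
$$\chi_p(u)=\big[3-\|u-x_p\|/r_p\big],\qquad x(u)=\sum_p\chi_p(u)y_p,\qquad F_0u=2(u-x(u)).$$
If $\|u-x_q\|\le3r_q$ and $p<q$, then $\|u-x_p\|<2r_p$. Hence, near any point, at most one $\chi_p$ is nonconstant. It follows that $x(\cdot)$ is $1$-Lipschitz and $F_0$ is $4$-Lipschitz. Also $F_0u^*=0$, and
$$\langle F_0u,u-u^*\rangle-\|u-u^*\|^2=\|u-x(u)\|^2-\|u^*-x(u)\|^2 .$$
The right side is nonnegative. This is clear if all $\chi_p(u)$ equal $1$. Otherwise, let $p$ be the first index with $\chi=\chi_p(u)<1$. Then $x(u)=x_p+\chi y_p$, and
$$\|u-x(u)\|\ge(2-\chi)r_p\ge\big(\tfrac87-\chi\big)r_p\ge\|u^*-x(u)\| .$$
So $F_0$ satisfies (5.1).

*The answers.* Fix a phase $p$ and put $s=r_p/\sqrt b$. For its $j$-th block let $g_j=m^{-1/2}\sum_{t\text{ in block }j}e_t$. These vectors are orthonormal, and $\langle g_j,u^*\rangle=s$. Define
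$$h_j(u)=\big[4\langle g_j,u\rangle/s-1\big],\qquad W_0=1,\qquad W_j=\min_{i\le j}h_i,$$
$$G_pu=-50r_p\sqrt b\,\sum_{j=1}^b\big(W_{j-1}(u)-W_j(u)\big)g_j .$$
The map $(h_j)\mapsto(W_{j-1}-W_j)$ is continuous and piecewise affine. On each piece its nonzero entries are differences of consecutive record minima, so it is $2$-Lipschitz. Hence $G_p$ is $400b$-Lipschitz.

A query $u_t$ in phase $p$ is answered by the first rule that applies.

1. If $\|u_t-x_p\|\ge3r_p$, answer $F_0u_t$. This depends only on earlier phases.
2. If some completed block $j$ of the phase has $h_j(u_t)=0$, answer $G_pu_t$. This depends only on the blocks up to $j$.
3. Otherwise answer $-25r_p\sqrt n\,e_t$.

Under rule 2, the weights $W_{j-1}-W_j$ are nonnegative and sum to $1$. They are positive only if $\langle g_j,u_t\rangle<s/2$. Under rules 2 and 3 we also have $\|u_t-u^*\|<5r_p$. Using (5.2), an answer $\xi_t$ given under either rule satisfies
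$$\langle\xi_t,u_t-u^*\rangle\ge25r_p^2>\|u_t-u^*\|^2,\qquad\|\xi_t\|\le50r_p\sqrt n<\kappa\|u_t-u^*\|. \tag{5.3}$$

*Lipschitz pieces.* Classify the queries under rule 2 by the parity of their phase. Classify the queries under rule 3 by this parity and by $t$ modulo $2m$. There are $4m+2$ classes. We claim that $u_t\mapsto\xi_t$ is $\kappa$-Lipschitz on each class. Let $t<t'$ belong to the same class.

Suppose first that they lie in different phases $p$ and $p'\ge p+2$. Projecting onto $y_{p+1}$ gives $\|u_t-u_{t'}\|\ge r_{p+1}-3r_{p'}\ge\frac5{64}r_p$. By (5.3), $\|\xi_t-\xi_{t'}\|\le50\cdot\frac{65}{64}r_p\sqrt n$. The quotient is at most $650\sqrt n\le\kappa$.

Suppose next that they lie in the same phase. Under rule 2 the quotient is at most $400b\le\kappa$. Under rule 3, a whole block $j$ lies strictly between $t$ and $t'$. We have $\langle g_j,u_t\rangle=0$ and $\langle g_j,u_{t'}\rangle>s/4$. The quotient is then at most $100\sqrt2\,r_p\sqrt n/s\le142\,b\sqrt m\le\kappa$. This proves the claim.

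*The operator.* By Kirszbraun's theorem, the answers on each class extend to a $\kappa$-Lipschitz map $F_i$ on $H$. The inequalities in (5.3) are strict. So $F_i$ satisfies (5.1) on a small closed ball around each query of its class. Choose these balls disjoint and containing no other query.

Put $B=F_0$ outside the balls. Inside a ball put $B=(1-\vartheta)F_0+\vartheta F_i$, where $\vartheta$ is continuous with values in $[0,1]$, equals $1$ at the centre and vanishes on the boundary. Then $B$ is continuous, satisfies (5.1) and reproduces all the answers. By Example 5.1(a), it has Lipschitz rank $(4m+3,\kappa)$. ∎

**Remark 5.3.** Theorem 5.2 matches Theorem 4.4(a) up to an absolute constant for $d=O(\kappa^2)$. With $b=1$ it shows that the term $\kappa^2$ in Theorem 4.4(b) is optimal even when $V_{u^*}=\{0\}$. For larger $d$ the dominant term is $d\log(1/\varepsilon)$, which is the classical lower bound in $\mathbb R^d$ [4]. The operator in Theorem 5.2 satisfies (B1), but it need not be monotone.

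**Example 5.4.** Let $\kappa\ge4d$. On $(\ell^2)^d$ consider
$$f(u)=\max_{i\le d}q(u^i)+\|u\|^2,\qquad q(x)=\frac{\kappa-2}8\Big(x_1^2-2x_1+\sum_{k\ge1}(x_k-x_{k+1})^2\Big).$$
Let $B$ return the gradient of one active piece. It has Lipschitz rank $(d,\kappa)$, and the growth condition of Theorem 4.6 holds with $\beta=1$.

By symmetry, each block of the minimizer $u^*$ minimizes $q+d\|\cdot\|^2$. As in [21, Section 2.1.4], the optimality conditions give the coordinates $\rho^k$, where
$$\rho=\frac{\sqrt\nu-1}{\sqrt\nu+1},\qquad\nu=1+\frac{\kappa-2}{2d}.$$
Consider a method that starts at $0$ and stays in the span of the previous answers. Each answer reaches at most one new coordinate. After $N$ answers, its point $u$ is supported on the first $n_i$ coordinates of block $i$, with $\sum_in_i\le N$. By Jensen's inequality,
$$\|u-u^*\|^2\ge\frac1d\sum_i\rho^{2n_i}\|u^*\|^2\ge\rho^{2N/d}\|u^*\|^2 .$$
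Such a method needs $\Omega(\sqrt{\kappa d}\,\log(1/\varepsilon))$ evaluations to reach relative error $\varepsilon$. Theorem 4.6 attains this bound up to the factor $\log(2+\kappa/d)$.

## 6 Conclusion

A linear rate in a Hilbert space does not require Lipschitz continuity. For a strongly monotone variational inequality, it suffices that the operator have finite rank at the solution in the sense of Definition 2.1. If it has rank $(d,L)$ at every point, then $O(\kappa\sqrt d+d)$ evaluations for each halving of the error are enough, although the singular directions are unknown and move. This bound is optimal under (B1).

Two questions remain open. We do not know whether monotonicity between all pairs of points allows a factor smaller than $\sqrt d$ in general, as it does for the operators of Theorem 4.4(c). For a set-valued operator $A$ that is not a subdifferential, we have proved only the sublinear rate of Corollary 3.6.
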